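# ON THE SET COVERING POLYTOPE: A SHORT PROOF OF THE BALAS–NG FACET THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng gave two conditions that together decide whether a minimal valid inequality $\alpha x\ge 2$ with coefficients in $\{0,1,2\}$ defines a facet of a full dimensional set covering polytope. We derive their theorem from a single dimension count. To any valid inequality of this form in $n$ variables, minimal or not, we attach a graph with loops. We show that the corresponding face has dimension $n-1-b$, where $b$ is the number of bipartite components of the graph. The two conditions of Balas and Ng say that $b=0$. The argument gives necessity and sufficiency together, and constructs no family of affinely independent points.

## 1. Introduction

Let $A=(a_{ij})$ be a 0-1 matrix without zero rows, with row set $M$ and column set $N=\{1,\dots,n\}$. Its *set covering polytope* is

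$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^n \mid Ax\ge 1\}.$$

A set $C\subseteq N$ *covers* $R\subseteq M$ if each row in $R$ has a 1 in some column of $C$. It is a *cover* if it covers $M$. Thus the vertices of $P_I(A)$ are the incidence vectors $\chi^C$ of the covers. We write $M(C)$ for the set of rows that $C$ leaves uncovered, and $w(C):=\sum_{j\in C}w_j$ for $w\in\mathbb R^n$.

An inequality is *valid* if it holds on $P_I(A)$. A valid inequality $\alpha x\ge 2$ is *minimal* if lowering any one $\alpha_j$ destroys validity. Its *face* is $F:=\{x\in P_I(A)\mid \alpha x=2\}$. Call a cover $C$ *tight* if $\alpha(C)=2$. Then $F$ is the convex hull of the incidence vectors of the tight covers. When $P_I(A)$ is full dimensional, $F$ is a *facet* if $\dim F=n-1$. We put $\dim\emptyset=-1$ and

$$J_t=J_t(\alpha):=\{j\in N\mid \alpha_j=t\}.$$

The main theorem of Balas and Ng [1], restated below as Theorem 2.2, characterizes the facets that arise from $\alpha\in\{0,1,2\}^n$. They related it to lifting in [2], and Fekete et al. [4] applied it to art gallery problems. Cornuéjols and Sassano [3] treated 0-1 coefficients with an arbitrary positive integer right-hand side. Sánchez-García, Sobrón and Vitoriano [7] treated coefficients up to 3. Closest in method to this note appears to be the work of Lamothe, Contardo and Gruson [5]. They describe the freedom to rotate an inequality by *tilting vectors*, exploit zero coefficients, and extend several earlier facet criteria.

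The proof in [1] has two halves. For necessity, it puts a matrix of $n$ tight points into block form to obtain one condition, and argues separately for the other. For sufficiency, it builds $n$ points in three families, one defined by four cases and another by a choice of linearly independent edges. The reader is left to check that the resulting matrix is nonsingular. Both halves use, without proof, the rank criterion for the incidence matrix of a graph.

Two devices let us replace these steps by one computation.

1. We count the hyperplanes that contain $F$ *and the point* $\chi^{J_0}$, which lies outside the polytope. This eliminates the unknown right-hand side and the trivial solution $\alpha$.

2. We record the columns of $J_0$ and $J_2$ by loops. All columns then obey the same equation, and the two conditions of [1] become one.

Studying the equations that hold on a face is the standard indirect method [6, Chapter I.4]. In its usual form, one shows that each such equation is a multiple of $\alpha x=2$, and then exhibits a further equation for each way the conditions can fail. The two devices make that split unnecessary as well. The 2-cover graph and the two kinds of tight cover used in our proof come from [1]. Its last paragraph is the classical computation of the rank of an incidence matrix (see [8]), which we give in full.

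Our account of [2], [3], [5] and [7] rests on their abstracts. The detailed comparison above is therefore with the report version of [1] and with the textbook method, and some overlap with [5] is possible.

Section 2 contains the whole proof. Section 3, which is not needed for it, reproves the two results of [1] that identify the minimal inequalities.

## 2. A Graph for the Faces of $P_I(A)$

Let $\alpha x\ge2$ be valid, with $\alpha\in\{0,1,2\}^n$. Adding columns of $J_0$ to a tight cover gives a tight cover. Also, if $C$ is tight, then $C\setminus J_0$ consists of two columns of $J_1$ or of one column of $J_2$.

Define a graph $\Gamma$ with vertex set $N$ by the following rule:

> Each tight cover $C$ contributes the edge $C\setminus J_0$, and the edge $\{k\}$ for every $k\in J_0\setminus C$.

An edge with one element is a *loop*, and counts as an odd cycle. Let $b$ be the number of bipartite components of $\Gamma$, that is, components without an odd cycle. A vertex lying in no edge is such a component.

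**Theorem 2.1.** *If $\alpha\in\{0,1,2\}^n$ and $\alpha x\ge 2$ is valid for $P_I(A)$, then its face has dimension $n-1-b$.*

*Proof.* The face $F$ lies in the hyperplane $\alpha x=2$, and $\chi^{J_0}$ does not. So the vectors $\chi^C-\chi^{J_0}$, with $C$ tight, span a space of dimension $\dim F+1$. Its orthogonal complement $W$ is the set of solutions of

$$w(C\setminus J_0)=w(J_0\setminus C)\qquad\text{for every tight cover } C. \tag{2.1}$$

We must show that $\dim W=b$.

The system (2.1) is equivalent to

$$w(E)=0\qquad\text{for every edge } E \text{ of }\Gamma. \tag{2.2}$$

Indeed, (2.2) makes both sides of (2.1) zero. Conversely, let $C$ be tight. Applying (2.1) to the tight cover $C\cup J_0$ gives $w(C\setminus J_0)=0$. For $k\in J_0\setminus C$, applying it to the tight cover $(C\cup J_0)\setminus\{k\}$ then gives $w_k=0$.

Now (2.2) says that $w_h=-w_j$ for every edge $\{j,h\}$, loops included. Hence on each component $w$ is determined by its value $t$ at one vertex. An odd cycle forces $t=-t$, so $t=0$. On a bipartite component every $t$ occurs: put $t$ on one side and $-t$ on the other. Therefore $\dim W=b$. ∎

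It remains to express $b=0$ in the terms of [1]. For nonempty $S\subseteq M$, let $\alpha^S_j$ equal 2 if column $j$ covers $S$, equal 0 if it covers no row of $S$, and equal 1 otherwise. Suppose $\alpha=\alpha^S$ and $S=M(J_0)$. The *2-cover graph* $G$ has vertex set $J_1$, and its edges are the pairs that cover $S$. For $k\in J_0$, let

$$T(k):=M(J_0\setminus\{k\})\setminus M(J_0)$$

be the set of rows covered by $k$ and by no other column of $J_0$.

**Theorem 2.2** (Balas and Ng [1, Theorem 2.3 of the report]). *Suppose that $P_I(A)$ is full dimensional, that $\alpha=\alpha^S$ with $S=M(J_0)$, and that $\alpha x\ge2$ is valid and minimal. Its face is a facet if and only if both of the following hold:*

*(i) each component of $G$ contains an odd cycle;*

*(ii) for each $k\in J_0$ with $T(k)\ne\emptyset$, either (a) some column of $J_2$ covers $T(k)$, or (b) some pair of columns of $J_1$ covers $S\cup T(k)$.*

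*Proof.* Let $E$ range over the pairs in $J_1$ and the singletons in $J_2$. Since columns of $J_0$ may be added to any tight cover, the definition of $\Gamma$ gives:

- $E$ is an edge if and only if $J_0\cup E$ is a cover, that is, $E$ covers $S$;
- $k\in J_0$ has a loop if and only if some $(J_0\setminus\{k\})\cup E$ is a cover, that is, some $E$ covers $S\cup T(k)$.

Every column of $J_2$ covers $S$. So $\Gamma$ is the disjoint union of $G$, a vertex with a loop for each $j\in J_2$, and a vertex for each $k\in J_0$ that has a loop exactly when (a) or (b) holds. If $T(k)=\emptyset$, this loop is always present: by minimality there is a tight cover $C$, and $E=C\setminus J_0$ covers $S$. Thus (i) and (ii) together say that $b=0$, and Theorem 2.1 applies. ∎

**Example 2.1.** Let $A$ be the edge-vertex incidence matrix of the complete graph on $\{1,2,3,4\}$, and take $x_1+x_2+x_3\ge2$. The tight covers are $\{1,2,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$. So $\Gamma$ consists of a triangle and the vertex 4 without a loop. Here (ii) fails, $b=1$, and $\dim F=2$. If the row $\{3,4\}$ is deleted, then $\{1,2\}$ becomes a tight cover. This puts a loop at 4, and the inequality defines a facet. ∎

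## 3. The Inequalities $\alpha^Sx\ge2$ and Minimality

We now check that the hypotheses on $\alpha$ in Theorem 2.2 exclude no facet defining inequality $\alpha x\ge2$ with $\alpha\in\{0,1,2\}^n$.

**Theorem 3.1** (cf. [1, Theorem 2.1 of the report]). *For every nonempty $S\subseteq M$, the inequality $\alpha^Sx\ge2$ is valid. If $\beta x\ge2$ is valid and $\beta$ is a nonnegative integer vector, then $S:=M(J_0(\beta))$ is nonempty and $\alpha^S\le\beta$.*

*Proof.* A cover contains either a column that covers $S$, or two columns that each cover a row of $S$. This proves validity.

For the second claim, $J_0(\beta)$ has $\beta$-weight 0 and so is not a cover. Hence $S\neq\emptyset$. If $\beta_j=0$, then $\alpha^S_j=0$ by the choice of $S$. If $\beta_j=1$, then $J_0(\beta)\cup\{j\}$ is not a cover, so $\alpha^S_j\le1$. In all other cases $\alpha_j^S\le2\le\beta_j$. ∎

Following [1], call $J_0$ *maximal* if for each $j\in J_1$ some $h\in J_1\setminus\{j\}$ covers $M(J_0\cup\{j\})$. Equivalently, $G$ has no isolated vertex.

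**Theorem 3.2** ([1, Theorem 2.2 of the report]). *Let $\alpha=\alpha^S$ with $S=M(J_0)\neq\emptyset$. Then $\alpha x\ge2$ is minimal exactly when $J_0$ is maximal.*

*Proof.* If $j$ lies in a tight cover, then $\alpha_j$ cannot be lowered. Otherwise every cover containing $j$ has weight at least 3, and $\alpha_j$ can be lowered by 1. So minimality means that every column lies in a tight cover.

Since $J_1\cup J_2\neq\emptyset$ and $J_0$ may be added to any tight cover, it suffices to test the columns of $J_1\cup J_2$. A column $j\in J_2$ lies in the tight cover $J_0\cup\{j\}$. A column of $J_1$ lies in a tight cover exactly when it has a neighbor in $G$. ∎

**Corollary 3.3.** *Let $P_I(A)$ be full dimensional and $\alpha\in\{0,1,2\}^n$. Then $\alpha x\ge2$ is valid and defines a facet if and only if $S:=M(J_0)$ is nonempty, $\alpha=\alpha^S$, and conditions (i) and (ii) of Theorem 2.2 hold.*

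*Proof.* A facet contained in $\alpha x=2$ cannot also lie in a hyperplane $x_j=0$. So every column belongs to a tight cover, and the inequality is minimal. Theorem 3.1 then gives $S\ne\emptyset$ and $\alpha=\alpha^S$, and Theorem 2.2 gives (i) and (ii).

Conversely, $\alpha^Sx\ge2$ is valid by Theorem 3.1. By (i), $G$ has no isolated vertex, so the inequality is minimal by Theorem 3.2. It defines a facet by Theorem 2.2. ∎
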